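# A short proof of Notay's theorem on preconditioning with overlapping decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider preconditioners $B=LP^{-1}U$ whose unknowns may be stored on several processors. Notay showed that $B^{-1}$ can be applied exactly by local operations and sums across interfaces, provided that the interfaces are consistently labelled and that the nonzero pattern of the factors is compatible with the labels.

We give a short proof of this result, based on one invariant subspace. The proof covers the same labellings, requires a weaker condition on the pattern, and shows that the local factors are invertible whenever the global ones are. The weaker condition is sharp: for each position that it excludes, there is a preconditioner with that single offdiagonal entry for which Notay's formula fails.

**keywords:** iterative methods for linear systems, parallel computing, preconditioning.

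**AMS classification:** 65F10, 65Y05.

## 1 Introduction

When an unknown is stored on several processors, its value may be copied to each of them, or split into contributions which add up to it. A parallel iterative solver moves between these two representations by summing across the interfaces. One would like to apply a given sequential preconditioner with no other kind of communication.

Notay [3] showed how to do this for factorized preconditioners. His main result, formula (2.14) of [3], allows some interfaces to be treated first and others last. It underlies the solver in [4]. The proof starts with a count of processors and an entrywise computation, split into cases according to the location of two nodes and the labels of the processors involved. Three further theorems then deal with inverses, products and transposes, by means of Moore–Penrose inverses and a rank factorization.

The closest related work is that of Haase [2], see also [1]. It gives conditions on the pattern under which a locally stored matrix preserves the copied representation, or the split one. These correspond to the cases of [3] in which all interfaces have the same label. For mixed labels, we know of no proof other than the one in [3].

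Here, we use a representation in which a vector is copied across one kind of interface and split across the other. The pairs formed by a vector and such a representation of it make up a linear space. Each factor maps this space into itself, as one sees by looking at a single column. The inverse of the factor then does so too, by dimension, and the theorem reduces to its own special case without preconditioning. No case analysis on pairs of nodes, count of processors or generalized inverse is needed for this.

The framework and the formula are due to Notay, and the first part of Lemma 1 below is contained in the proof of his Lemma 1. Following a representation through the successive factors is also the point of view of [1, 2]. What we add is the invariant subspace argument for mixed labels, and the exact condition on the pattern. No result from the literature is used in the proofs.

In Section 2, we fix the notation and describe the result, which is proved in Section 3. Particular cases are discussed in Section 4, and the sharpness of the condition is proved in Section 5.

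## 2 Parallelization of factorized preconditioners

Let the sets $P_1,\dots,P_N$ cover $[1,n]$, where $P_p$ contains the nodes stored on processor $p$. We write
$$S_i=\{p \mid i\in P_p\}$$
for the set of processors which hold node $i$. The local variables are indexed by the $\hat n$ pairs $(i,p)$ with $p\in S_i$. The unit vectors of $R^n$ and $R^{\hat n}$ are denoted by $e_i$ and $e_{i,p}$.

The $\hat n\times n$ matrix $\mathcal L$ copies a vector to the processors, and its transpose adds up local contributions:
$$\mathcal L\,e_i=\sum_{p\in S_i}e_{i,p}\,,\qquad \mathcal L^t e_{i,p}=e_i\,.$$
To apply $B^{-1}$ to a split vector and obtain a copied one is thus to multiply by $\mathcal L B^{-1}\mathcal L^t$.

For an $n\times n$ matrix $C=(c_{ij})$, let $\hat C$ be the block diagonal matrix whose block $p$ is the principal submatrix of $C$ on $P_p$. In other words,
$$\hat C\,e_{j,p}=\sum_{i\,:\,p\in S_i}c_{ij}\,e_{i,p}\,. \tag{2.1}$$
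Products and solves with $\hat C$ need no communication. Note that $\widehat{C^t}=\hat C^t$.

Each unordered pair of distinct processors with a common node carries exactly one of the labels $f$ (first), $\ell$ (last) and $o$. Throughout the paper, we make the two assumptions of [3] on these labels.

**Property 1.** *If three distinct processors have a common node, and two of the three pairs they form have label $f$, then so has the third. The same holds for $\ell$.*

**Property 2.** *If $p,q\in S_i$ and $label(p,q)=o$, then there are $r,s\in S_i$ such that*
$$label(p,r)=label(s,q)=f\,,\qquad label(r,q)=label(p,s)=\ell\,.$$

Write $p\sim_f q$ if $p=q$ or $label(p,q)=f$, and define $\sim_\ell$ likewise. By Property 1, these are equivalence relations on each $S_i$. We call their classes the *$f$-classes* and the *$\ell$-classes* of $S_i$.

The communications are described by the symmetric matrices $\Sigma_f$ and $\Sigma_\ell$, where
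$$\Sigma_f\,e_{i,q}=\sum_{p\in S_i,\ p\sim_f q}e_{i,p}\,,\qquad 
\Sigma_\ell\,e_{i,q}=\sum_{p\in S_i,\ p\sim_\ell q}e_{i,p}\,.$$
Let $\Delta_f$ be the diagonal matrix whose entry at $(i,p)$ is the reciprocal of the size of the $f$-class of $p$ in $S_i$.

Notay's formula for $B^{-1}=U^{-1}PL^{-1}$ is
$$\Sigma_f\,\hat U^{-1}\hat P\,\Delta_f\Sigma_\ell\,\hat L^{-1}\Sigma_f
=\Sigma_f\,\hat U^{-1}\Delta_f\Sigma_\ell\,\hat P\,\hat L^{-1}\Sigma_f
=\mathcal L\,U^{-1}PL^{-1}\mathcal L^t\,. \tag{2.2}$$
It is stated in [3] under the assumption that every nonzero offdiagonal position $(i,j)$ of $L$, $U^t$, $P$ or $P^t$ satisfies

- (a) $S_i\cap S_j\neq\emptyset$;
- (b) if $p,q\in S_j$ and $label(p,q)=\ell$, then $p,q\in S_i$;
- (c) if $p,q\in S_i$ and $label(p,q)=f$, then $p,q\in S_j$.

We need (b) and (c) only when $p$ is already known to hold both nodes. Accordingly, we call $(i,j)$ *admissible* if (a) holds and, for all $p\in S_i\cap S_j$,

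- (b′) $q\in S_j$ and $q\sim_\ell p$ imply $q\in S_i$;
- (c′) $q\in S_i$ and $q\sim_f p$ imply $q\in S_j$.

A matrix is called admissible if all its nonzero entries are in admissible positions. Every position satisfying (a), (b), (c) is admissible, and so is every diagonal position. Hence Notay's result follows if we prove (2.2) for admissible $L$, $U^t$, $P$ and $P^t$. The factors $L$ and $U$ need not be triangular, nor $P$ diagonal.

## 3 Theoretical results

The following lemma contains the combinatorial part of the argument.

**Lemma 1.**

1. *In $S_i$, each $f$-class meets each $\ell$-class in exactly one processor.*
2. *If $(i,j)$ is admissible and $F$ is an $f$-class of $S_j$, then $F\cap S_i$ is an $f$-class of $S_i$.*

*Proof.* (1) Given $p,q\in S_i$, we seek $r\in S_i$ with $p\sim_f r\sim_\ell q$. Take $r=q$ if $p\sim_f q$, take $r=p$ if $p\sim_\ell q$, and use Property 2 otherwise. Two distinct such $r$ would form a pair with both labels $f$ and $\ell$.

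(2) Choose $p\in S_i\cap S_j$. By (1), applied to $S_j$, the class $F$ contains some $r\sim_\ell p$, and $r\in S_i$ by (b′). By (c′), the $f$-class of $r$ in $S_i$ lies in $S_j$, hence in $F\cap S_i$. Conversely, each $q\in F\cap S_i$ satisfies $q\sim_f r$, and so belongs to that class. □

The entry of $\Sigma_\ell\Sigma_f$ at $((i,p),(i,q))$ counts the $r\in S_i$ with $p\sim_\ell r\sim_f q$, and is therefore 1. Entries between different nodes vanish. Further, $\Sigma_f$ is a direct sum of all-ones blocks, one for each $f$-class, and $\Delta_f$ equals $\frac1m I$ on such a block of order $m$. Thus
$$\Sigma_\ell\Sigma_f=\mathcal L\mathcal L^t\,,\qquad \Sigma_f\Delta_f\Sigma_f=\Sigma_f\,. \tag{3.1}$$
Transposing the first relation gives $\Sigma_f\Sigma_\ell=\Sigma_\ell\Sigma_f$, whence
$$\Sigma_f\Delta_f\Sigma_\ell\Sigma_f=\Sigma_f\Delta_f\Sigma_f\Sigma_\ell=\Sigma_f\Sigma_\ell=\mathcal L\mathcal L^t\,. \tag{3.2}$$
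This is (2.2) for $L=P=U=I$, and we shall reduce the general case to it.

We first check that the local inverses in (2.2) exist. This is evident for triangular factors, so that the next lemma is needed only for more general ones. In [3], the point is settled by noting that $\det\hat C$ is a product of principal minors of $C$. It remains to see that these minors are nonzero.

**Lemma 2.** *If $C$ is admissible and invertible, then $\hat C$ is invertible.*

*Proof.* Let $\alpha_i$ and $\beta_i$ be the numbers of $f$-classes and $\ell$-classes of $S_i$, and let $(i,j)$ be admissible. By Lemma 1 (2), $F\mapsto F\cap S_i$ maps the $f$-classes of $S_j$ injectively to those of $S_i$. Hence $\alpha_j\le\alpha_i$, with equality only if $S_i\subset S_j$. The assumptions are unchanged if we exchange $i$ with $j$ and $f$ with $\ell$. So also $\beta_i\le\beta_j$, with equality only if $S_j\subset S_i$. It follows that $\alpha_j-\beta_j<\alpha_i-\beta_i$ unless $S_i=S_j$.

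Group together the nodes with the same $S_i$, and order the groups by nondecreasing $\alpha_i-\beta_i$. Then $C$ is block triangular, so its diagonal blocks are invertible. Each $P_p$ is a union of groups. The submatrix of $C$ on $P_p$ is therefore block triangular with invertible diagonal blocks. □

**Theorem 1.** *Assume Properties 1 and 2. Let $L$, $P$, $U$ be $n\times n$ matrices such that $L$, $U^t$, $P$ and $P^t$ are admissible and $L$, $U$ are invertible. Then $\hat L$, $\hat U$ are invertible and (2.2) holds.*

*Proof.* The invertibility follows from Lemma 2, applied to $L$ and $U^t$. Consider the subspace
$$W=\{(\Sigma_f z,\ \mathcal L^t z)\mid z\in R^{\hat n}\}\ \subset\ R^{\hat n}\times R^n\,.$$
Multiplying (3.2) on both sides by arbitrary vectors, we get
$$\hat x^t\,\Delta_f\Sigma_\ell\,\hat y=x^ty\qquad\text{for all }(\hat x,x),\ (\hat y,y)\in W\,. \tag{3.3}$$

We claim that, for admissible $C$, the map $T_C:(\hat x,x)\mapsto(\hat C\hat x,Cx)$ sends $W$ into $W$. It suffices to consider the generator $(\Sigma_f e_{j,q},\,e_j)$. Let $F$ be the $f$-class of $q$ in $S_j$. Whenever $c_{ij}\ne0$, the set $F\cap S_i$ is an $f$-class of $S_i$ by Lemma 1 (2). Choose $r_i$ in it and put $z=\sum_{i:\,c_{ij}\neq0} c_{ij}\,e_{i,r_i}$. By (2.1),
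$$\hat C\,\Sigma_f e_{j,q}=\sum_i c_{ij}\sum_{p\in F\cap S_i}e_{i,p}=\Sigma_f z\,,\qquad Ce_j=\mathcal L^tz\,,$$
which proves the claim.

If $C$ and $\hat C$ are invertible, then $T_C$ is injective, and so maps the finite dimensional space $W$ onto itself. Hence $T_C^{-1}$ also preserves $W$. Taking $C=U^t$ and $C=L$, we find that, for all $v,w\in R^{\hat n}$, the pairs
$$(\hat U^{-t}\Sigma_f v,\ U^{-t}\mathcal L^t v)\qquad\text{and}\qquad(\hat L^{-1}\Sigma_f w,\ L^{-1}\mathcal L^t w)$$
belong to $W$. Apply either $T_{P^t}$ to the first pair or $T_P$ to the second. Then (3.3) gives
$$v^t\,\Sigma_f\hat U^{-1}\hat P\Delta_f\Sigma_\ell\hat L^{-1}\Sigma_f\,w
=v^t\,\mathcal LU^{-1}PL^{-1}\mathcal L^t\,w
=v^t\,\Sigma_f\hat U^{-1}\Delta_f\Sigma_\ell\hat P\hat L^{-1}\Sigma_f\,w\,.$$
As $v$ and $w$ are arbitrary, this is (2.2). □

**Remark 1.** The argument also gives the intermediate Theorems 1–4 of [3] in their full generality. They concern pairs of matrices $(\hat C,C)$ such that
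$$\Sigma_f\Delta_f\hat C\Sigma_f=\hat C\Sigma_f\,,\qquad \Sigma_\ell\hat C\Sigma_f=\mathcal LC\mathcal L^t\,. \tag{3.4}$$
In Theorems 2–4 there, $\hat C$ need not be given by (2.1). One assumes only that $\mathcal L$ has rank $n$, and that $\Sigma_f$, $\Sigma_\ell$, $\Delta_f$ are symmetric and satisfy (3.1). This is enough for (3.2) and (3.3).

In that setting, *(3.4) holds if and only if $T_C$ preserves $W$.* Indeed, $T_C$ preserves $W$ exactly when there is a matrix $X$ with
$$\hat C\Sigma_f=\Sigma_fX\,,\qquad C\mathcal L^t=\mathcal L^tX\,.$$
These relations and (3.1) give (3.4). Conversely, assume (3.4) and take $X=\Delta_f\hat C\Sigma_f$. Then $\Sigma_fX=\hat C\Sigma_f$, so that $\mathcal L\mathcal L^tX=\Sigma_\ell\hat C\Sigma_f=\mathcal LC\mathcal L^t$, and $\mathcal L$ can be cancelled on the left.

Theorem 1 of [3] thus follows from the claim in the above proof. Theorems 2 and 3 say that inverses and products of maps preserving $W$ preserve $W$. Theorem 4 is (3.3) and its transpose, applied to images of elements of $W$ under two such maps.

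## 4 Applications

Suppose first that all labels are $\ell$. Then $\Sigma_f=\Delta_f=I$ and $\Sigma_\ell=\mathcal L\mathcal L^t$, and $(i,j)$ is admissible exactly when $S_j\subset S_i$. Theorem 1 becomes formula (2.11) of [3]. If all labels are $f$, then $\Sigma_\ell=I$, the condition is $S_i\subset S_j$, and we obtain formula (2.13) of [3]. The first components of the pairs in $W$ are split representations in the former case and copied representations in the latter.

With mixed labels, admissibility is strictly weaker than (a), (b), (c). Consider a rectangular grid, cut into four subdomains along one vertical and one horizontal grid line. Let processors 1, 2 be below and 3, 4 above, with 1, 3 on the left. The labelling
$$label(1,2)=label(3,4)=f,\quad label(1,3)=label(2,4)=\ell,\quad label(1,4)=label(2,3)=o$$
has Properties 1 and 2. Let $k$ be the cross point, $j$ its lower neighbour and $i$ its left neighbour, so that
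$$S_k=\{1,2,3,4\}\,,\qquad S_j=\{1,2\}\,,\qquad S_i=\{1,3\}\,.$$
The positions $(k,j)$ and $(k,i)$ violate (c), while $(j,k)$ and $(i,k)$ violate (b). Read literally, these conditions forbid any coupling between the cross point and its neighbours. However, $(k,j)$ and $(i,k)$ are admissible, and the same holds with the upper and right neighbours in place of $j$ and $i$.

Now number the nodes in three stages:

1. the nodes of the vertical line, other than $k$;
2. the interior nodes and $k$;
3. the nodes of the horizontal line, other than $k$.

The lower triangular part of a five point matrix is then admissible. Indeed, apart from the entries involving $k$, each of its positions $(i',j')$ is of one of three types. Either $S_{i'}=S_{j'}$, or $i'$ is interior with neighbour $j'$ on the vertical line, or $j'$ is interior with neighbour $i'$ on the horizontal line. In each case (a) holds, and (b′), (c′) are trivial.

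Theorem 1 therefore applies to any nonsingular incomplete factorization without fill in this ordering, with no entry discarded. This is the kind of application described in Section 4 of [3], and (b′), (c′) may well be the reading intended there.

## 5 Necessity of the condition on the pattern

No further position can be allowed in Theorem 1.

**Theorem 2.** *Assume Properties 1 and 2, and let $i\neq j$. If (2.2) holds for $L=I-e_ie_j^t$ and $P=U=I$, then $(i,j)$ is admissible.*

*Proof.* Put $E=e_ie_j^t$. Since $E^2=0$ and $\hat E^2=0$, we have $L^{-1}=I+E$ and $\hat L^{-1}=I+\hat E$. Subtract (3.2) from (2.2). As $\Sigma_f$ commutes with $\Delta_f$, the result may be written
$$\Delta_f\,\mathcal L\mathcal L^t\,\hat E\,\Sigma_f=\mathcal LE\mathcal L^t\,.$$
Let $F$ be an $f$-class of $S_j$ and let $q\in F$. Applying both sides to $e_{j,q}$ gives
$$\#(F\cap S_i)\ \Delta_f\,\mathcal Le_i=\mathcal Le_i\,.$$
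Thus $F\cap S_i$ has the same size as each $f$-class of $S_i$. Its elements are mutually $f$-equivalent, so it is one of these classes. In particular, (a) holds.

Let $p\in S_i\cap S_j$. Taking for $F$ the $f$-class of $p$ in $S_j$, we see that the $f$-class of $p$ in $S_i$ lies in $S_j$, which is (c′).

Finally, let $q\in S_j$ with $q\sim_\ell p$, and take for $F$ the $f$-class of $q$ in $S_j$. By Lemma 1 (1), applied to $S_i$, the class $F\cap S_i$ contains some $r\sim_\ell p$. Both $r$ and $q$ lie in $F$ and in the $\ell$-class of $p$ in $S_j$. Lemma 1 (1), applied to $S_j$, then gives $q=r\in S_i$, which is (b′). □
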